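# Nonlinear and Nonideal Sampling: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** A signal in a closed subspace $\mathcal A$ of real $L_2$ is distorted by a memoryless nonlinearity and then sampled with a frame for a subspace $\mathcal S$, where $\mathcal A\oplus\mathcal S^\perp=L_2$. The main theorem of Dvorkind, Eldar, and Matusiak states that Newton iterations with backtracking recover the signal if the slope of the nonlinearity is Lipschitz continuous and sufficiently close to one. We give a short proof of this theorem, based on a Neumann series, dominated convergence, and a telescoping sum. The algorithm is unchanged and the assumptions are weaker: the slope need only be continuous, with maximal deviation from one below the cosine of the angle between $\mathcal A$ and $\mathcal S$. For every value of this cosine in $(0,1)$, an example shows that the bound cannot be relaxed. The proof also avoids a Lipschitz estimate of the original argument, which can fail in a general subspace.

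**Index Terms—** Backtracking, generalized sampling, Newton's method, nonlinear sampling.

## I. INTRODUCTION

A digital system sees an analog signal only through its acquisition hardware. The sensor may compress large amplitudes, and the converter records weighted averages rather than point values. Since these two operations do not commute, inverting the sensor curve sample by sample does not in general restore the signal.

In this paper we revisit the solution of Dvorkind, Eldar, and Matusiak [1]. They linearize the acquisition model at the current estimate, solve the resulting linear sampling problem, and shorten the correction by backtracking. Their main result [1, Theorem 7] asserts convergence to the true input under a direct sum condition on the spaces and two conditions on the slope of the sensor curve. The proof passes through a frame perturbation theorem, an addition inequality for angles between subspaces, an analysis of stationary points, a Lipschitz estimate for a gradient, and Zoutendijk's theorem.

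Recovery from nonlinear distortion goes back to Landau and Miranker [2], who treated band-limited signals by a contraction argument. The linear theory of nonideal sampling, including the role of the angle between the spaces, was developed in [3]. Following [1], a simpler algorithm built from time-invariant filters was proposed in [4], and descent methods for models with finitely many parameters were studied in [5]. Sun [6] and Sun and Tang [7] proved exponential convergence of Van Cittert-type iterations for maps with a norm-continuous derivative. These works concern other iterations or finite-dimensional models.

The general theory of damped Newton methods offers short convergence proofs when the Fréchet derivative is locally Lipschitz; see, for example, [8, Theorem 4]. Potschka [9] allows Gâteaux derivatives, but uses another step rule and assumes that the Newton direction is Lipschitz. Under the hypotheses of [1], however, the sampling map need not be Fréchet differentiable, and the gradient of the cost need not be Lipschitz (Appendix II). The second fact leaves a gap in the original proof for general subspaces.

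Our proof needs no estimate on how fast the derivative varies. Each accepted step has length at most a constant times the decrease it causes in the sample error, so the iterates converge. Near any point with nonzero error the step sizes are bounded below, so the limit has zero error. A single perturbation estimate supplies the constant and shows that zero error identifies the input. This proves the theorem of [1] for the same algorithm and the same spaces, under weaker conditions on the slope.

The ingredients are classical. The perturbation estimate is of the kind used in [2] and [7], and we claim no priority for it as a uniqueness criterion. The telescoping inequality is Caristi's condition [10]. It appears in the finite-dimensional Newton theory of Eisenstat and Walker [11], and related ideas underlie Ekeland's inverse function theorem [12] and the finite arclength of Newton paths [9]. Excluding vanishing steps at a nonstationary limit is the usual way to analyze Armijo's rule [13, Sec. 1.2]. Our contribution is to combine these ideas into a short and complete proof. No result from these references is assumed.

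Section II fixes the notation and Section III states the problem. Uniqueness is proved in Section IV and convergence in Section V. Section VI discusses scaling, noise, and sharpness, and Section VII concludes. The appendixes contain two examples, which the main proof does not use.

## II. NOTATIONS AND MATHEMATICAL PRELIMINARIES

All spaces are real. Bold letters denote functions on $\mathbb R$, and $\|\cdot\|$ is the norm of $L_2$, of $l_2$, or of an operator. A bounded function is identified with the operator of multiplication by it. We write $\mathcal R(T)$, $T^*$, and $T^\dagger$ for the range, adjoint, and Moore–Penrose pseudoinverse of $T$.

Let $\mathcal A$ and $\mathcal S$ be nonzero closed subspaces of $L_2$, and let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. Define

$$
\kappa=\cos(\mathcal A,\mathcal S)=\inf_{\mathbf u\in\mathcal A,\ \|\mathbf u\|=1}\|P_{\mathcal S}\mathbf u\|,
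\qquad
\sigma=\sin(\mathcal A,\mathcal S)=\sqrt{1-\kappa^2}.
$$

### A. Standing Assumptions

As in [1], $A:l_2\to L_2$ is the synthesis operator of a Riesz basis for $\mathcal A$, and $S:l_2\to L_2$ is that of a frame for $\mathcal S$. Thus $\mathcal R(A)=\mathcal A$, $S^*=S^*P_{\mathcal S}$, and there are positive constants such that

$$
L_A\|v\|\le\|Av\|\le U_A\|v\|,\qquad
L_S\|\mathbf s\|\le\|S^*\mathbf s\|\le U_S\|\mathbf s\| \tag{1}
$$

for all $v\in l_2$ and $\mathbf s\in\mathcal S$. In particular, $\mathcal R(S^*)$ is closed.

The distortion is $M(\mathbf y)(t)=m(\mathbf y(t))$, where $m:\mathbb R\to\mathbb R$ is continuously differentiable and

$$
\delta=\sup_{\xi\in\mathbb R}|1-m'(\xi)|<\infty .
$$

We take $m(0)=0$, which is equivalent here to the requirement of [1] that $M$ map $L_2$ into itself. The symbol $M'_{\mathbf y}$ denotes multiplication by $m'(\mathbf y(t))$.

## III. PROBLEM FORMULATION

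The unknown input is $\mathbf y=Aa_*$, and the data are $c=S^*M(\mathbf y)$. For $a\in l_2$, define the sample error, the cost, and the linearized sampling operator by

$$
e(a)=S^*M(Aa)-c,\qquad f(a)=\tfrac12\|e(a)\|^2,\qquad Q(a)=S^*M'_{Aa}A .
$$

Note that $e(a)\in\mathcal R(S^*)$ for every $a$. The gradient and the Newton direction used in [1] are

$$
\nabla f(a)=Q(a)^*e(a),\qquad p(a)=-Q(a)^\dagger e(a).
$$

The algorithm of [1] is given in Table I.

**TABLE I. The recovery algorithm**

> 1. Choose $a_0\in l_2$. (In [1], $a_0=0$.)
> 2. Given $a=a_n$, let $\alpha_n$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ for which
> $$f(a+\alpha p(a))\le f(a)+\tfrac14\alpha\langle p(a),\nabla f(a)\rangle. \tag{2}$$
> 3. Set $a_{n+1}=a_n+\alpha_np(a_n)$ and return to step 2.

Theorem 7 of [1] states that $a_n\to a_*$ if $\mathcal A\oplus\mathcal S^\perp=L_2$, $m'$ is Lipschitz continuous, and $\delta<(1-\sigma)/(1+\sigma)$. Beyond the standing assumptions, we require only

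$$
\mathcal A\oplus\mathcal S^\perp=L_2\qquad\text{and}\qquad\delta<\kappa. \tag{3}
$$

The hypotheses of [1] imply ours, because

$$
\frac{1-\sigma}{1+\sigma}\le1-\sigma\le\sqrt{1-\sigma^2}=\kappa. \tag{4}
$$

For an angle of $30^\circ$, for instance, the bound on $\delta$ rises from $1/3$ to $\sqrt3/2$.

## IV. UNIQUENESS

We first show that multiplying the signal by a function close to one does not destroy the invertibility of linear sampling. Put $\gamma=L_AL_S(\kappa-\delta)$.

**Lemma 1:** Assume (3), and let $\mathbf g$ be measurable with $|1-\mathbf g|\le\delta$. Then $S^*\mathbf gA$ is a bijection from $l_2$ onto $\mathcal R(S^*)$, and $\|S^*\mathbf gAv\|\ge\gamma\|v\|$ for all $v\in l_2$.

*Proof:* Define $T,T_{\mathbf g}:\mathcal A\to\mathcal S$ by $T\mathbf u=P_{\mathcal S}\mathbf u$ and $T_{\mathbf g}\mathbf u=P_{\mathcal S}(\mathbf g\mathbf u)$. The direct sum makes $T$ onto, and $\|T\mathbf u\|\ge\kappa\|\mathbf u\|$. Hence $T$ is invertible and $\|T^{-1}\|\le1/\kappa$.

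Since $\|T_{\mathbf g}-T\|\le\delta<\kappa$, the Neumann series inverts $T_{\mathbf g}=T\,[I+T^{-1}(T_{\mathbf g}-T)]$. The triangle inequality gives $\|T_{\mathbf g}\mathbf u\|\ge(\kappa-\delta)\|\mathbf u\|$. Both claims now follow from $S^*\mathbf gA=S^*T_{\mathbf g}A$ and (1). $\square$

To apply this to the nonlinear problem, we use secant slopes. For $a,b\in l_2$, let

$$
\mathbf g_{a,b}(t)=\int_0^1m'\big((1-\tau)(Aa)(t)+\tau(Ab)(t)\big)\,d\tau,
\qquad J(a,b)=S^*\mathbf g_{a,b}A .
$$

Then $|1-\mathbf g_{a,b}|\le\delta$, so Lemma 1 applies to every $J(a,b)$. The fundamental theorem of calculus, used at each $t$, gives

$$
e(b)-e(a)=J(a,b)(b-a),\qquad J(a,a)=Q(a). \tag{5}
$$

**Theorem 1:** Assume (3). Then for all $a,b\in l_2$,

$$
\gamma\|b-a\|\le\|e(b)-e(a)\|\le(1+\delta)U_SU_A\|b-a\|. \tag{6}
$$

In particular, $e$ is continuous and $a_*$ is its only zero.

*Proof:* Apply Lemma 1 and the bound $|\mathbf g_{a,b}|\le1+\delta$ to (5). $\square$

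Lemma 1 also shows that the pseudoinverse in the algorithm solves the linearized equation exactly, since $e(a)\in\mathcal R(S^*)$. Thus

$$
Q(a)p(a)=-e(a),\qquad\|p(a)\|\le\|e(a)\|/\gamma. \tag{7}
$$

It follows that $\langle p(a),\nabla f(a)\rangle=-2f(a)$, and the test (2) becomes

$$
f(a+\alpha p(a))\le(1-\alpha/2)f(a). \tag{8}
$$

The same identity shows that $\nabla f$ vanishes only at $a_*$, which recovers [1, Corollary 1].

## V. CONVERGENCE: THE FINITE-LENGTH APPROACH

The operator $J(a,b)$ need not depend continuously on $(a,b)$ in norm. It does so on each fixed vector, and this is all we need. The argument is the standard one for superposition operators [14].

**Lemma 2:** For each $v\in l_2$, the map $(a,b)\mapsto J(a,b)v$ is continuous.

*Proof:* Let $(a_k,b_k)\to(a,b)$. Every subsequence has a further subsequence along which $Aa_k\to Aa$ and $Ab_k\to Ab$ almost everywhere. Along it, $\mathbf g_{a_k,b_k}\to\mathbf g_{a,b}$ almost everywhere, because $m'$ is uniformly continuous on bounded intervals. Since

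$$
|(\mathbf g_{a_k,b_k}-\mathbf g_{a,b})Av|\le2\delta|Av|\in L_2,
$$

dominated convergence gives $J(a_k,b_k)v\to J(a,b)v$ along this subsequence. The limit is the same for all subsequences, so the whole sequence converges. $\square$

**Theorem 2:** Under the assumptions of Section II, suppose that $\mathcal A\oplus\mathcal S^\perp=L_2$ and $\delta<\cos(\mathcal A,\mathcal S)$. Then, for every $a_0\in l_2$, each backtracking search in Table I terminates, $a_n\to a_*$ in $l_2$, and $Aa_n\to\mathbf y$ in $L_2$.

By (4), this statement contains [1, Theorem 7].

*Proof:* *Step 1: The direction $p$ is continuous.* As $b\to a$, Lemma 1, (7), Lemma 2, and the continuity of $e$ give

$$
\gamma\|p(b)-p(a)\|\le\|Q(b)(p(b)-p(a))\|=\|e(b)+Q(b)p(a)\|\longrightarrow\|e(a)+Q(a)p(a)\|=0 .
$$

*Step 2: Near a point with nonzero error, the step sizes are bounded below.* Fix $a$ with $e(a)\ne0$. By (5), Lemma 2, and (7), as $\alpha\to0$,

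$$
e(a+\alpha p(a))=e(a)+\alpha J(a,a+\alpha p(a))\,p(a)=(1-\alpha)e(a)+o(\alpha).
$$

Hence $f(a+\alpha p(a))=(1-2\alpha)f(a)+o(\alpha)$. Since $f(a)>0$, some $\beta\in\{1,\frac12,\frac14,\dots\}$ satisfies the strict inequality

$$
f(a+\beta p(a))<(1-\beta/2)f(a).
$$

By Step 1, both sides are continuous in $a$. The same $\beta$ therefore passes the test (8) throughout a neighborhood of $a$, and in that neighborhood the search stops with a step size of at least $\beta$.

If instead $e(a)=0$, then $p(a)=0$ and $\alpha=1$ is accepted. Thus the search always terminates.

*Step 3: The iterates converge, and their limit is $a_*$.* Let $r_n=\|e(a_n)\|$. By (8),

$$
r_{n+1}\le\sqrt{1-\alpha_n/2}\;r_n\le(1-\alpha_n/4)\,r_n. \tag{9}
$$

Together with (7), this gives

$$
\|a_{n+1}-a_n\|\le\frac{\alpha_nr_n}{\gamma}\le\frac4\gamma\,(r_n-r_{n+1}).
$$

The right side telescopes, so $\sum_n\|a_{n+1}-a_n\|\le4r_0/\gamma$. Hence $a_n$ converges to some $\bar a$, and $r_n\to\|e(\bar a)\|$.

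Suppose that $e(\bar a)\ne0$. Step 2, applied at $\bar a$, gives $\alpha_n\ge\beta>0$ for all large $n$. Then (9) forces $r_n\to0$, a contradiction. So $e(\bar a)=0$, and $\bar a=a_*$ by Theorem 1. Since $A$ is bounded, $Aa_n\to\mathbf y$. $\square$

## VI. PRACTICAL CONSIDERATIONS

### A. Scaling and Noise

The slope need not be centered at one. Dividing $m$ and $c$ by a constant $\mu>0$ changes neither $p$ nor the outcome of (2), so it leaves the iterates unchanged. If $0<L_g\le m'\le U_g$, we may take $\mu=(U_g+L_g)/2$. The condition $\delta<\kappa$ in Theorem 2 can then be replaced by

$$
\frac{U_g-L_g}{U_g+L_g}<\cos(\mathcal A,\mathcal S).
$$

When $\mathcal A=\mathcal S$, this holds for all such $L_g$ and $U_g$.

Now assume (3), and run the algorithm on noisy data $c+w$ with $w\in l_2$. Write $w=w_1+w_2$, where $w_1\in\mathcal R(S^*)$ and $w_2\perp\mathcal R(S^*)$. The component $w_2$ is annihilated by $Q(a)^\dagger$ and $Q(a)^*$, and it only adds a constant to the cost. The iterates are therefore those produced by $c+w_1$.

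Until its final identification of $\bar a$, the proof of Theorem 2 uses only that the data lie in $\mathcal R(S^*)$. The iterates thus converge to some $\bar a$ with $S^*M(A\bar a)=c+w_1$, and (6) gives

$$
\|\bar a-a_*\|\le\|w\|/\gamma .
$$

Bounds of this type for other iterations appear in [7].

### B. Sharpness of the Slope Bound

No larger threshold depending only on the angle can replace $\kappa$ in (3), whatever algorithm is used.

**Proposition 1:** For each $\kappa\in(0,1)$ there are shift-invariant spaces with $\mathcal A\oplus\mathcal S^\perp=L_2$ and $\cos(\mathcal A,\mathcal S)=\kappa$, and a strictly increasing $m$ with Lipschitz derivative and $\delta=\kappa$, for which infinitely many signals in $\mathcal A$ have the same samples.

*Proof:* See Appendix I. $\square$

## VII. CONCLUSION

The recovery theorem of [1] follows from two facts: the secant operators are uniformly invertible, and they are continuous on each fixed vector. The first gives uniqueness and a path of finite length. The second keeps the iteration from stalling at a wrong signal. Under the direct sum condition, both hold whenever the slope is continuous and $\delta<\cos(\mathcal A,\mathcal S)$. Like the original theorem, ours gives no rate of convergence, although (6) bounds the error of each iterate by the computable quantity $\|e(a_n)\|/\gamma$.

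## APPENDIX I
## PROOF OF PROPOSITION 1

Put $\lambda=(1+\kappa)/2$, and let

$$
\mathbf u=\mathbf 1_{[0,\lambda)}-\mathbf 1_{[\lambda,1)},\qquad\mathbf s=\mathbf 1_{[0,1)} .
$$

Take the integer shifts of $\mathbf u$ and of $\mathbf s$ as orthonormal bases of $\mathcal A$ and $\mathcal S$. Since $\langle\mathbf u,\mathbf s\rangle=\kappa$, we have $P_{\mathcal S}A=\kappa S$. Hence $\cos(\mathcal A,\mathcal S)=\kappa$, and $P_{\mathcal S}$ maps $\mathcal A$ bijectively onto $\mathcal S$, which is the direct sum condition.

Define $m$ by $m(0)=0$ and

$$
m'(\xi)=1-\kappa\max\{-1,\min\{1,\xi\}\}.
$$

This derivative is positive and Lipschitz, and $\delta=\kappa$. The input $\xi\mathbf u$ has at most one nonzero sample, namely $\phi(\xi)=\lambda m(\xi)+(1-\lambda)m(-\xi)$. For $\xi\ge1$,

$$
\phi'(\xi)=\lambda(1-\kappa)-(1-\lambda)(1+\kappa)=0 .
$$

All inputs $\xi\mathbf u$ with $\xi\ge1$ therefore have the same samples. $\square$

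## APPENDIX II
## A GRADIENT THAT IS NOT LIPSCHITZ

Appendix IV of [1] derives Lipschitz continuity of $\nabla f$ from its inequality (71), which bounds $\|M'_{\mathbf z}-M'_{\mathbf z'}\|$ by a multiple of $\|\mathbf z-\mathbf z'\|_{L_2}$. The inequality is correct with the $L_\infty$ norm in place of the $L_2$ norm. This suffices when $\mathcal A$ embeds boundedly in $L_\infty$, as band-limited spaces do. In general, both the inequality and its consequence fail.

Let $\mathcal A=\mathcal S=L_2$, let $A=S$ come from an orthonormal basis, and identify signals with their coefficients. Take $m(\xi)=\xi+\frac12\sin\xi$. All hypotheses of [1, Theorem 7] hold.

Choose an input $\mathbf y\ge0$ in $L_2$ that is not essentially bounded, and put $\mathbf x=M(\mathbf y)$. The sets $E_N=\{t:\mathbf x(t)>N\}$ have positive measure tending to zero as $N\to\infty$. Hence $\mathbf z_N=\pi\mathbf 1_{E_N}$ is nonzero and tends to $0$ in $L_2$.

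Since $m(\pi)=\pi$, $m'(\pi)=\frac12$, and $m'(0)=\frac32$,

$$
\|M'_{\mathbf z_N}-M'_0\|=1,\qquad\|M(\mathbf z_N)-M(0)-M'_0\mathbf z_N\|=\tfrac12\|\mathbf z_N\| .
$$

The first identity contradicts (71) of [1]. The second shows that $M$ is not Fréchet differentiable at $0$, since $M'_0$ is its directional derivative there.

Finally, $\nabla f(\mathbf z)=m'(\mathbf z)\,(m(\mathbf z)-\mathbf x)$, so

$$
\|\nabla f(\mathbf z_N)-\nabla f(0)\|=\|(\mathbf x+\pi/2)\mathbf 1_{E_N}\|\ge\frac N\pi\|\mathbf z_N\| .
$$

For $N\ge\pi$ we also have $f(\mathbf z_N)<f(0)$. Thus $\nabla f$ is not Lipschitz near the starting point, even within the initial sublevel set of $f$. Theorem 2 applies to this example nonetheless.
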